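# Entanglement large deviations in the Quantum Symmetric Simple Exclusion Process from a two-variable minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the results of Bernard and Piroli on the late-time distribution of the Rényi-$q$ entropy of $\ell$ sites in the Quantum Symmetric Simple Exclusion Process with $M$ particles. At half filling, and for every real $q>1$, we reduce the Coulomb-gas problem to the minimization of one function of two variables. This yields three regimes for $\ell=M$ and two for $\ell<M$, together with the closed formulas for $q=2$. The transitions are of third order, except that the high-entanglement one is weaker when $q\le 3/2$. At arbitrary filling we prove the large-deviation law and, for integer $q$, obtain the optimal density in terms of finitely many constants. We also show that the count of regimes does not extend to all fillings: for $q=2$, $\ell<M$ and low density, there is no transition.

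## I. Introduction

Noisy quantum dynamics turns entanglement into a random variable, whose rare values can seldom be described exactly. One model where they can is the Quantum Symmetric Simple Exclusion Process (Q-SSEP). Its stationary state is a random Gaussian state [1], so its entanglement is governed by the Jacobi ensemble of random matrices.

Bernard and Piroli [2] used this fact to compute the large-deviation function of the Rényi entropies. They found two or three regimes separated by third-order transitions, a phenomenon familiar from Haar-random states [3,4] and other Coulomb gases [5]. Their method is to solve a singular integral equation whose support changes from one regime to the next. They print the solution for $q=2$ at half filling, report cumbersome solutions for other integers $q$ and other fillings, and defer the derivations. We are not aware of a later account of these.

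Here we give a proof that needs no integral equation, no ansatz for the support and no check of positivity. At half filling, the variable $y=4\lambda(1-\lambda)$ folds the gas onto itself. Two monotonicity properties of the entropy function then force the folded gas onto a single interval, in every regime and for every real $q>1$. What remains is calculus in the two endpoints: a transition occurs when one of them leaves a wall.

The tools are classical, and we reprove them in the form needed. The function of the endpoints is that of Mhaskar and Saff [6], and the one-interval criterion is of the type found in [7, Sec. IV.1] and [8]. The differential equation obeyed by this function was exploited in [9]. Cunden, Facchi, Ligabò and Vivo [10] used cosine expansions and edge derivatives to prove third-order transitions caused by a moving wall in a convex potential, and theirs is the closest work in method. Recovering a rate function from its slope is the shortcut of [11]. Our contribution is to show that the Rényi problem fits this scheme, and to derive its phase diagram from it.

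Sec. II recalls the model, and Sec. III proves the large-deviation law. Sec. IV solves the problem at half filling and then treats other fillings. Sec. V summarizes the outcome, including three points where the statements of [2] must be qualified.

## II. The model

The Q-SSEP describes fermions on a ring of $L$ sites, with generator
$$
d\mathcal H_t=\sum_{j}\big(c^\dagger_{j+1}c_j\,dW^j_t+c_j^\dagger c_{j+1}\,d\bar W^j_t\big),
$$
where the $W^j$ are independent complex Brownian motions. Starting from $M$ occupied sites, the state remains Gaussian. Let $\lambda_1,\dots,\lambda_\ell$ be the eigenvalues of the matrix $\langle c_i^\dagger c_j\rangle$ restricted to $\ell$ sites. The Rényi entropy per site is
$$
s=\frac1\ell\sum_j\eta(\lambda_j),\qquad \eta(\lambda)=\frac{\ln[\lambda^q+(1-\lambda)^q]}{1-q}.
$$

As $t\to\infty$, the matrix $\langle c_i^\dagger c_j\rangle$ converges in law to a Haar-random projection of rank $M$ [1, Prop. 1]. The limiting law of $\ell s$ is unchanged by $\ell\to L-\ell$, by $M\to L-M$ and by $\ell\leftrightarrow M$, so we take $\ell\le M\le L/2$. The eigenvalues then have the Jacobi density [12, Lemma 1.1]
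$$
P\propto\prod_{j<k}(\lambda_j-\lambda_k)^2\prod_j\lambda_j^{M-\ell}(1-\lambda_j)^{L-M-\ell}. \tag{1}
$$
We denote by $p_q(s)$ the resulting density of $s$. The limit of interest is $L\to\infty$ with $\ell/L\to\xi>0$ and $M/L\to m$.

Write $\eta(\lambda)=h(y)$ with $y=4\lambda(1-\lambda)$. The function $h$ is analytic on $(0,1]$, with $h(0)=0$ and $h(1)=\ln2$. Near $0$ it is a convergent power series in $y$ and $y^q$. Its key property is the following.

**Lemma 1.** *For $q>1$, $h'$ is continuous and positive on $[0,1]$. On $(0,1)$,*
$$
(y\,h')'>0,\qquad \big((1-y)\,h'\big)'<0 .
$$

*Proof.* Put $y=\cosh^{-2}\tau$ with $\tau>0$, so that $(q-1)h=q\ln(2\cosh\tau)-\ln(2\cosh q\tau)$. With $c_q=q/(2q-2)$, differentiation gives
$$
y\,h'=c_q\Big(\frac{\tanh q\tau}{\tanh\tau}-1\Big),\qquad
(1-y)\,h'=\frac{c_q}{1+\coth\tau\,\coth[(q-1)\tau]} .
$$
The second expression increases with $\tau$. The first decreases, because the logarithmic derivative of the ratio is $2q/\sinh2q\tau-2/\sinh2\tau<0$. Their sum $h'$ has positive limits at both ends. ∎

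## III. The Coulomb gas approach

Set $a=m/\xi-1$ and $b=(1-m)/\xi-1$. For real $w$ and a probability measure $\rho$ on $[0,1]$, define
$$
E_w[\rho]=-\iint\ln|\lambda-\mu|\,d\rho\,d\rho+\int V_w\,d\rho,\qquad
V_w=-a\ln\lambda-b\ln(1-\lambda)+w\eta .
$$
We import two general facts.

**(A)** Under (1), the empirical measure of the $\lambda_j$ obeys a large-deviation principle with speed $\ell^2$ and good rate function $E_0-\min E_0$ [12, Prop. 2.1].

**(B)** $E_w$ is convex and has a unique minimizer $\rho_w$, which has no atoms. There is a constant $u$ such that $\Phi(\lambda)=V_w(\lambda)-2\int\ln|\lambda-\mu|\,d\rho_w(\mu)$ satisfies [7, Thm. I.1.3 and Lemma I.1.8]
$$
\Phi\le u\ \text{ on the support},\qquad \Phi\ge u\ \text{ almost everywhere on }[0,1]. \tag{2}
$$

Let $f_q(w)=\min E_w-\min E_0$ and $s(w)=\int\eta\,d\rho_w$.

**Theorem 1.** *Let $q>1$ and $0<\xi\le m\le1/2$. For $0<s<\ln2$,*
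$$
-\ell^{-2}\ln p_q(s)\to I_q(s)=\sup_w\,[f_q(w)-ws].
$$
*The map $w\mapsto s(w)$ is nonincreasing and onto $(0,\ln 2)$, and the supremum is attained exactly when $s(w)=s$.*

*Proof.* By (A) and the contraction principle, $s$ obeys a large-deviation principle with rate
$$
I_q(s)=\min\Big\{E_0[\rho]-\min E_0:\ \textstyle\int\eta\,d\rho=s\Big\}.
$$
This function is convex, and uniform measures on short intervals show that it is finite on $(0,\ln2)$. By (B), $I_q(s)+ws$ has the unique minimizer $s(w)$, with minimum $f_q(w)$. Since a convex function has a supporting line at every interior point, the claims about $s(w)$ and the Legendre formula follow.

It remains to pass from probabilities to the density. Put $x_j=2\lambda_j-1$ and
$$
\zeta=\ln(\ln2-s)=\ln\Big(\ell^{-1}\sum_j[h(1)-h(1-x_j^2)]\Big).
$$
Along a ray $x=e^r\omega$ we have $c\le d\zeta/dr\le1/c$, where $c=\min h'/(2\max h')$. Since $1\pm tx_j\ge t(1\pm x_j)$, we also have $t^\ell P(tx)\ge t^{\ell L}P(x)$ for $0<t<1$. In polar coordinates, the density of $\zeta$ is $\tilde p=\int d\omega\,e^{\ell r}P(e^r\omega)\,(d\zeta/dr)^{-1}$. Therefore
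$$
\tilde p(\zeta-\delta)\ge c^2e^{-\ell L\delta/c}\,\tilde p(\zeta)\qquad(\delta>0).
$$
Integrating over $0<\delta<\epsilon$ bounds $\tilde p(\zeta)$ above by the probability of $[\zeta-\epsilon,\zeta]$ and below by that of $[\zeta,\zeta+\epsilon]$, up to factors $e^{O(\epsilon\ell^2)+O(1)}$. Let $\ell\to\infty$, then $\epsilon\to0$, and use the continuity of $I_q$. ∎

In particular, if $s(w)$ is strictly decreasing, then
$$
I_q'(s(w))=-w. \tag{3}
$$

## IV. The exact solution

Until Sec. IV E we take $m=1/2$, so that $a=b=1/(2\xi)-1$. We write $x=2\lambda-1$ and $y=1-x^2$.

**Theorem 2.** *Let $m=1/2$, $0<\xi\le 1/2$ and $q>1$.*

*(i) The measure $\rho_w$ is supported on $\alpha\le y\le\beta$, with density*
$$
\rho_w(\lambda)=\frac{2|x|\,g(y)}{\pi\sqrt{(y-\alpha)(\beta-y)}} . \tag{4}
$$
*The pair $(\alpha,\beta)$ minimizes the function (7), and $g$ is the series (9). For integer $q$, with $\kappa_j=\cos^2\frac{(2j-1)\pi}{2q}$,*
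$$
g=1+a\Big[1-\frac{\sqrt{\alpha\beta}}{y}\Big]+\frac{w}{q-1}\sum_{j=1}^{\lfloor q/2\rfloor}\Big[1-\frac{\sqrt{(1-\kappa_j\alpha)(1-\kappa_j\beta)}}{1-\kappa_jy}\Big]. \tag{5}
$$

*(ii) There is $w_2>0$ such that $\beta<1$ exactly for $w>w_2$. If $\xi<1/2$, then $\alpha>0$ for all $w$, so there are two phases. If $\xi=1/2$, there is $w_1<0$ such that $\alpha>0$ exactly for $w<w_1$, so there are three: I ($w<w_1$), II ($w_1<w<w_2$) and III ($w>w_2$).*

*(iii) $I_q$ is $C^2$ and analytic within each phase. For $\xi=1/2$ it is quadratic in phase II. Its third derivative has a nonzero jump at $s(w_2)$, and also at $s(w_1)$ if $q>3/2$. For $q\le3/2$, $I_q$ is $C^3$ but not analytic at $s(w_1)$.*

*(iv) For $q=2$,*
$$
w_2=\frac{1+2\sqrt{2\xi(1-\xi)}}{2\xi}.
$$
*If moreover $\xi=1/2$, then $w_1=-2-\sqrt2$ and $w_2=1+\sqrt2$. The densities are then given by (15), and the rate function by (16)–(19).*

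### A. The folded gas occupies one interval

By uniqueness, $\rho_w$ is invariant under $\lambda\to1-\lambda$. Let $\sigma$ be its image under $\lambda\mapsto y$. Since $y(\lambda)-y(\mu)=4(\lambda-\mu)(1-\lambda-\mu)$, conditions (2) hold, after shifting $\Phi$ and $u$ by a constant, for
$$
\Phi(y)=U(y)-\int\ln|y-z|\,d\sigma(z),\qquad U=-a\ln y+wh .
$$
Note that $\Phi\ge U$, so $0$ is not in the support when $a>0$.

Choose $\chi(y)=y$ if $w>0$, and $\chi(y)=1-y$ if $w\le0$. By Lemma 1,
$$
(\chi U')'>0\quad\text{on }(0,1), \tag{6}
$$
unless $a=w=0$, when it vanishes.

We parametrize an interval $[\alpha,\beta]\subset[0,1]$ by $y(\theta)=\alpha\sin^2\frac\theta2+\beta\cos^2\frac\theta2$. For a function $F$, set $\langle F\rangle=\pi^{-1}\int_0^\pi F\,d\theta$ and $\hat F_k=2\langle F\cos k\theta\rangle$. Define
$$
K(\alpha,\beta)=\langle U\rangle-\ln(\beta-\alpha). \tag{7}
$$
Any real $z$ can be written as $\frac{\alpha+\beta}2+\frac{\beta-\alpha}4(r+r^{-1})$ with $|r|\le1$. Here $r=e^{i\varphi}$ if $z=y(\varphi)$ lies in the interval, and otherwise $r$ is real with $|r|<1$. Factorizing $z-y(\theta)=\frac{\beta-\alpha}{4r}(1-re^{i\theta})(1-re^{-i\theta})$ gives the cosine series
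$$
\ln|z-y(\theta)|=\ln\frac{\beta-\alpha}{4|r|}-\sum_{k\ge1}\frac2k\,\mathrm{Re}(r^k)\cos k\theta . \tag{8}
$$

**Lemma 2.** *The support of $\sigma$ is an interval, and it is the unique minimizer of $K$ over $0\le\alpha<\beta\le1$. On it, $d\sigma=g\,d\theta/\pi$ with*
$$
g=1-\sum_{k\ge1}k\,\hat U_k\cos k\theta . \tag{9}
$$

*Proof.* Off the support,
$$
\chi\Phi'=\chi U'-\chi'-\int\frac{\chi(z)}{y-z}\,d\sigma(z)
$$
has a positive derivative. So $\Phi$ is nowhere locally constant there, and in a gap $\Phi'$ can only change sign from negative to positive. By monotone convergence, $\Phi$ is continuous up to the ends of a gap, where it is at most $u$. Hence $\Phi<u$ inside the gap, contradicting (2). The support is therefore an interval, and $\Phi=u$ almost everywhere on it.

Now average $\Phi$ over an arbitrary interval $[\alpha,\beta]$. By (2) and (8),
$$
u\le\langle\Phi\rangle\le K(\alpha,\beta)+\ln4 . \tag{10}
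$$
The first inequality is an equality exactly when the interval lies in the support. The second is an equality exactly when it contains the support. This proves the minimum property.

Finally, on the support $\hat\Phi_k=0$ for $k\ge1$. By (8), this says $\int\cos k\varphi\,d\sigma=-k\hat U_k/2$. These moments determine $\sigma$, and they are those of (9). The series converges in $L^2$ because $U$ is $C^1$ on the support. ∎

Unfolding gives (4). For integer $q$ we have $\lambda^q+(1-\lambda)^q=\prod_j(1-\kappa_jy)$, so $U$ is a constant plus a linear combination of terms $-\ln|y-z|$. By (8), each such term contributes
$$
-2\sum_{k\ge1} r^k\cos k\theta=1-\frac{\sqrt{(z-\alpha)(z-\beta)}}{|z-y|}
$$
to $g$. This gives (5) and proves (i).

### B. Motion of the edges

Subscripts $\alpha,\beta$ denote partial derivatives, a dot denotes $d/dw$, and $H=\langle h\rangle$. By Lemma 1, $H_\alpha>0$ and $H_\beta>0$.

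The function $K$ is continuous, and diverges as $\beta-\alpha\to0$, locally uniformly in $w$. Its unique minimizer is therefore continuous in $w$. At the minimizer, $K_\alpha\ge0\ge K_\beta$. We call an edge $e\in\{\alpha,\beta\}$ *free* if $0<e<1$, in which case $K_e=0$.

We use two identities:
$$
2(\beta-\alpha)K_{\alpha\beta}=K_\beta-K_\alpha,\qquad
\chi(\alpha)K_\alpha+\chi(\beta)K_\beta=\langle\chi U'\rangle-\chi' . \tag{11}
$$
The first follows from the integration by parts $\langle U'\cos\theta\rangle=\frac{\beta-\alpha}2\langle U''\sin^2\theta\rangle$. The second holds because $\chi$ is affine.

By the first identity, $K_{\alpha\beta}\le0$ at the minimizer, with equality if $K_\alpha=K_\beta=0$. Differentiating the second with respect to an edge $e$ at which $K_e=0$, and calling the other edge $e'$, we get
$$
\chi(e)K_{ee}=\big\langle(\chi U')'\,\partial_ey\big\rangle-\chi(e')K_{\alpha\beta}>0
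$$
by (6). The case $a=w=0$ does not arise, since neither $K_\alpha$ nor $K_\beta$ vanishes there. Thus the Hessian in the free edges is diagonal and positive. On any range of $w$ where the set of free edges does not change, the implicit function theorem makes them analytic, with
$$
\dot e=-H_e/K_{ee}<0 . \tag{12}
$$

We now decide which edges are free, using $K_\alpha=\langle U'\sin^2\frac\theta2\rangle+\frac1{\beta-\alpha}$ and $K_\beta=\langle U'\cos^2\frac\theta2\rangle-\frac1{\beta-\alpha}$.

- If $w\le0$, then $K_\beta<0$, so $\beta=1$.
- If $a>0$, then $\alpha>0$. If $a=0$ and $w\ge0$, then $K_\alpha>0$, so $\alpha=0$.
- If $w>0$ and $\beta=1$, then $\alpha K_\alpha=0$ and (11) gives $w\langle yh'\rangle\le1+a$. By Lemma 1, $\langle yh'\rangle$ is at least its value for $[0,1]$. Hence $\beta<1$ for large $w$.
- If $a=0$ and $w$ is very negative, then $K_\alpha(0,1)<0$, so $\alpha>0$.

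Wherever $\beta<1$ we have $w>0$, so $\alpha$ is either always free or always zero, and (12) applies. Thus $\beta$ decreases once it has left $1$, and the set $\{w:\beta<1\}$ is a half-line $(w_2,\infty)$. In the same way, for $a=0$, the set $\{w:\alpha>0\}$ is a half-line $(-\infty,w_1)$. By continuity, $K_\beta=0$ at $w_2$ and $K_\alpha=0$ at $w_1$, whence $w_1<0<w_2$. This proves (ii).

### C. The order of the transitions

For $C^1$ functions $F$ and $G$, let $C(F,G)=\frac12\sum_{k\ge1}k\hat F_k\hat G_k$.

**Lemma 3.** *One has*
$$
\partial_\beta C=(\beta-\alpha)\langle F\rangle_\beta\langle G\rangle_\beta,\qquad
\partial_\alpha C=-(\beta-\alpha)\langle F\rangle_\alpha\langle G\rangle_\alpha .
$$
*Moreover, $g(\beta)=-(\beta-\alpha)K_\beta$ and $g(\alpha)=(\beta-\alpha)K_\alpha$.*

*Proof.* Let $d_k=\langle F'[\cos k\theta+\cos(k+1)\theta]\rangle$. Then $d_0=2\langle F\rangle_\beta$, and $d_k\to0$ boundedly. Integration by parts and direct differentiation give, respectively,
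$$
k\hat F_k=\tfrac{\beta-\alpha}2(d_{k-1}-d_k),\qquad \partial_\beta\hat F_k=\tfrac12(d_{k-1}+d_k).
$$
Hence two sums telescope:
$$
\sum_k k\hat F_k=(\beta-\alpha)\langle F\rangle_\beta,\qquad
\sum_k k\hat F_k\,\partial_\beta\hat F_k=(\beta-\alpha)\langle F\rangle_\beta^2 .
$$
The first gives $g(\beta)$. The second gives $\partial_\beta C$, by dominated convergence and polarization. The substitution $\theta\to\pi-\theta$ exchanges the edges. ∎

By (9), $s(w)=H-C(h,U)$. By Lemma 3, the derivative of this expression with respect to an edge $e$ is $\pm(\beta-\alpha)H_eK_e$, which vanishes if the edge is free. Only the explicit dependence on $w$ survives, so within each phase
$$
\dot s=-\gamma,\qquad \gamma=C(h,h)>0 . \tag{13}
$$
As $s$ and $\gamma$ are continuous in $w$, this also holds at the transitions. Then (3) and Lemma 3 give
$$
I_q''=\frac1\gamma,\qquad
I_q'''=\frac{\dot\gamma}{\gamma^3}=\frac{\beta-\alpha}{\gamma^3}\big(H_\beta^2\,\dot\beta-H_\alpha^2\,\dot\alpha\big). \tag{14}
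$$

So $I_q$ is $C^2$. It is quadratic in phase II for $\xi=1/2$, where both edges are fixed. It is analytic in each phase because $\gamma$ is analytic in the free edges. Indeed, $h'(y(\theta))$ stays bounded when they move slightly into the complex plane, so the series for $\gamma$ converges uniformly by Bessel's inequality.

At $w_2$, the velocity $\dot\beta$ jumps from $0$ to $-H_\beta/K_{\beta\beta}\ne0$. The velocity $\dot\alpha$ is continuous there, being either zero or given by (12) on both sides. By (14), $I_q'''$ jumps.

At $w_1$, the velocity $\dot\alpha$ passes from $-H_\alpha/K_{\alpha\alpha}$ to $0$, while $\dot\beta=0$. Here
$$
K_{\alpha\alpha}=w\,\big\langle h''\sin^4\tfrac\theta2\big\rangle+(1-\alpha)^{-2}.
$$
For $q\ge2$, $h''$ is bounded. For $q<2$, it behaves near $0$ as a negative multiple of $y^{q-2}$. As $\alpha\to0$, $K_{\alpha\alpha}$ therefore has a finite positive limit if $q>3/2$, and $I_q'''$ jumps. If $q\le3/2$, it diverges, and $I_q'''$ is continuous. Even then $I_q$ is not analytic, since $I_q'''$ vanishes in phase II but not in phase I. This singularity of $h''$ does not affect the other second derivatives of $K$, where $h''$ is multiplied by $\cos^2\frac\theta2\le y/\beta$. This proves (iii).

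### D. The Rényi-2 entropy

For $q=2$, Eq. (5) reads
$$
g=N-\frac{a\sqrt{\alpha\beta}}y-\frac{w\sqrt{(2-\alpha)(2-\beta)}}{2-y},\qquad N=1+a+w .
$$
By Lemma 3, $g$ vanishes at a free edge, and at an edge about to become free.

Suppose $a>0$ and $w\ge w_2$. Then $g$ vanishes at both edges, so $g=N(y-\alpha)(\beta-y)/[y(2-y)]$. Comparing residues,
$$
\sqrt{\alpha\beta}=2a/N,\qquad \sqrt{(2-\alpha)(2-\beta)}=2w/N .
$$
At $\beta=1$ these imply $N^2=2(a^2+w^2)$ and $w>a$. Hence $w_2=1+a+\sqrt{2+4a}$, which is the value in (iv).

From now on let $a=0$. In phase II, $g=1+w-\sqrt2\,w/(2-y)$. The conditions $g(0)=0$ and $g(1)=0$ give $w_1=-2-\sqrt2$ and $w_2=1+\sqrt2$. In phase I, $g(\alpha)=0$ gives $\sqrt{2-\alpha}=w/(1+w)$. In phase III, $g(\beta)=0$ gives $\sqrt{2-\beta}=\sqrt2\,w/(1+w)$. Substituting in (4),
$$
\frac\pi2\,\rho_w=
\begin{cases}
-(1+w)\dfrac{\sqrt{\nu^2-x^2}}{1+x^2}, & \nu^2=\dfrac{-2w-1}{(1+w)^2}\qquad\text{(I)},\\[3mm]
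\dfrac1{\sqrt{1-x^2}}\Big[1+w-\dfrac{\sqrt2\,w}{1+x^2}\Big] & \text{(II)},\\[3mm]
(1+w)\dfrac{|x|\sqrt{x^2-\nu^2}}{(1+x^2)\sqrt{1-x^2}}, & \nu^2=\dfrac{(w-1)^2-2}{(1+w)^2}\qquad\text{(III)}.
\end{cases} \tag{15}
$$
The supports are $|x|\le\nu$, $|x|\le1$ and $\nu\le|x|\le1$. These are Eqs. (16)–(20) of [2].

For the rate function, apply (8) with $z=2$ to $h=\ln2-\ln(2-y)$. It gives $\hat h_k=2r^k/k$, where $\frac{1+r}{1-r}=\sqrt{\frac{2-\alpha}{2-\beta}}$. Inserting the edges found above, we obtain one formula for all three phases:
$$
\gamma=-2\ln(1-r^2),\qquad r=\min\Big\{3-2\sqrt2,\ \frac1{|2w+1|}\Big\}.
$$

In phase II, $s(0)=H=3\ln2+\ln r$, so
$$
I_2(s)=\frac{(s-\bar s)^2}{2\gamma},\qquad \bar s=3\ln2-2\ln(1+\sqrt2),\qquad \gamma=4\ln(1+\sqrt2)-5\ln2\simeq0.06 . \tag{16}
$$

In phase III, put $v=2w+1$. We integrate $\dot s=-\gamma$ with $s(+\infty)=0$, and then $\dot f_2=s$ with $f_2(w_2)=\bar sw_2-\gamma w_2^2/2$. The result is $I_2=f_2-ws$, where
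$$
\begin{aligned}
s&=(v+1)\ln(v+1)+(v-1)\ln(v-1)-2v\ln v,\\
f_2&=\tfrac14\big[(v+1)^2\ln(v+1)+(v-1)^2\ln(v-1)-2v^2\ln v\big]-\tfrac32\ln2 .
\end{aligned} \tag{17}
$$

Phase I follows by symmetry. Since $\gamma$ is invariant under $w\to-1-w$, we have $s(w)+s(-1-w)=\ln2$. Then (3) gives
$$
I_2(\ln2-s)=I_2(s)+\tfrac12\ln2-s . \tag{18}
$$

Finally, for large $v$ we have $s=v^{-1}+O(v^{-3})$ and $f_2=\frac12\ln v+\frac34-\frac32\ln2+O(v^{-2})$. Hence, as $\epsilon\to0$,
$$
\begin{aligned}
I_2(\epsilon)&=-\tfrac12\ln\epsilon+\tfrac14-\tfrac32\ln2+O(\epsilon),\\
I_2(\ln2-\epsilon)&=-\tfrac12\ln\epsilon+\tfrac14-\ln2+O(\epsilon).
\end{aligned} \tag{19}
$$
This completes the proof of Theorem 2. ∎

### E. Other fillings

Nothing above depends on this subsection. It addresses two statements made in [2] without formulas: solvability for integer $q$ at any filling, and the general count of phases. The first follows from the standard quadratic equation for the resolvent (see, e.g., [13]).

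**Proposition 3.** *Let $q\ge2$ be an integer and $0<\xi\le m\le1/2$. Let $z_k$ be the $2\lfloor q/2\rfloor$ zeros of $\lambda^q+(1-\lambda)^q$. Then*
$$
\rho_w=\frac1\pi\sqrt{\big(Q-\tfrac14V_w'^2\big)_+},\qquad
\lambda(1-\lambda)Q=1+a+b+\frac w{q-1}\sum_k\Big(1+\frac{C_k}{z_k-\lambda}\Big),
$$
*with constants $C_k$ in conjugate pairs. Among probability densities of this form, $\rho_w$ is the one of least energy $E_w$.*

*Proof.* For $z\notin[0,1]$, let $R(z)=\int d\rho_w(\lambda)/(z-\lambda)$ and
$$
v_z(\lambda)=\frac{\lambda(1-\lambda)}{z-\lambda}=\frac{z(1-z)}{z-\lambda}+z+\lambda-1 .
$$
The real and imaginary parts of $v_z$ generate flows of $[0,1]$. Stationarity of $E_w$ under them gives
$$
z(1-z)R^2+1=\int\frac{F(\lambda)}{z-\lambda}\,d\rho_w,\qquad
F=\lambda(1-\lambda)V_w'=b\lambda-a(1-\lambda)+\frac w{q-1}\sum_kv_{z_k}.
$$
Writing $F(\lambda)=F(z)-[F(z)-F(\lambda)]$ turns this into $R^2-V_w'R+Q=0$, with $C_k=z_k(1-z_k)R(z_k)$. In particular, $R$ is locally bounded near $(0,1)$, and Stieltjes inversion gives the density. The last claim follows from (B). ∎

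The count of phases, on the other hand, fails at low density.

**Proposition 4.** *Let $q=2$. There is $m_0>0$ such that, for $0<\xi<m<m_0$, $I_2$ is analytic on all of $(0,\ln2)$.*

*Proof.* We work with the unfolded gas, taking $y=\lambda$, $U=V_w/2$ and $h=\eta/2$. As $a,b>0$, the support avoids $0$ and $1$. The proofs of Lemma 2, of the positivity of $K_{ee}$ and of (13) need only that (6) hold, for some positive affine $\chi$, on an open interval containing the support. If this is so for every $w$, both edges are always free. Then $s(w)$ is analytic with $\dot s<0$, and the claim follows from (3).

For $w\le0$ take $\chi=1$, which works because $\eta=\ln2-\ln(1+x^2)$ is concave.

For $w>0$ take $\chi=\lambda$. The derivative $(\lambda\eta')'$ has the sign of $1-4\lambda+2\lambda^2$, so (6) holds on $(0,1/4)$. It remains to confine the support to this interval.

Let $\mu$ be in the support and $d=\mu(1-\mu)$, so that $\eta\le\eta(\mu)$ on $[0,d]$. Average $\Phi$ over $[0,d]$ as in (10), in the normalization of (2). This gives
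$$
-b\ln(1-\mu)+w\eta(\mu)\le V_w(\mu)\le u\le(a+2)\ln\frac4d-b\ln(1-d)+w\eta(\mu).
$$
Hence
$$
\frac{1-m-\xi}{m+\xi}=\frac b{a+2}\le\frac{\ln\big(4/[\mu(1-\mu)]\big)}{\ln\big(1+\mu^2/(1-\mu)\big)} .
$$
The right side is bounded for $1/4\le\mu<1$, while the left side is at least $(1-2m)/(2m)$. For small $m$, no such $\mu$ can belong to the support. ∎

## V. Conclusions

At half filling, the phase diagram of the stationary Rényi entropy follows from the minimization of $K(\alpha,\beta)$, for every real $q>1$. Its transitions are the points where an edge leaves a wall, and Eq. (14) expresses the jump of the third derivative through the velocity of that edge. This recovers the densities, critical points, Gaussian regime and logarithmic tails of [2].

Three statements of [2] need qualification:

- The logarithmic tails contain the additive constants shown in (19).
- The high-entanglement transition is of third order precisely for $q>3/2$. This range includes all the integers treated in [2].
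- The alternative between two and three regimes holds at half filling, but not at every filling.

Away from half filling, we have characterized the constants $C_k$ without evaluating them, and we have not classified the phases. It would be interesting to locate the region of the $(\xi,m)$ plane in which the transitions disappear.
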